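\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cL{\mathcal L}
\def\cN{\mathcal N}
\def\cR{\mathcal R}
\def\cS{\mathcal S}
\def\cY{\mathcal Y}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\arsinh}{arsinh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\title{Estimation of a unique stationary subspace:\\ local minimax rates and their dependence on inertia}
\author{Claude}
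\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Consider $T$ independent zero mean Gaussian $p$-vectors whose covariance matrix varies smoothly in time. When the local and global stationary dimensions agree, they are given by the numbers $d_+,d_-,d_0$ of positive, negative and zero eigenvalues of the centered covariance matrix. We show that these numbers also govern how slow the estimation of a unique stationary subspace can be. For fixed $p$, the local minimax rate is $T^{-1/(2\kappa)}$, where $\kappa$ is an algebraic exponent. If $d_+=d_-$, then $\kappa\le d_++d_-$, and this order is attained. If $d_-\ge1$ and $d_+\ge2d_-^{1+\delta}$ for a fixed $\delta>0$, the worst-case $\kappa$ is $2^{\Theta(d_+d_-)}$. Over all $p$-variate models with a unique stationary subspace, $p\ge3$, it lies between $2^{cp^2/\log p}$ and $2^{p^2/2}$. For large $p$, the last lower bound holds for polynomial covariance functions whose inertia is constant in time.
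\end{abstract}

\section{Introduction}
\label{s:intro}

This work asks how accurately the subspace sought in stationary subspace analysis (SSA) can be estimated, by any method. We consider the varying covariance (VC) model of \citet{spp},
\begin{equation}\label{e:vc}
X_t=A\Big(\frac tT\Big)Y_t,\quad t=1,\ldots,T,
\end{equation}
with i.i.d.\ $N(0,I_p)$ vectors $Y_t$, and put
\begin{equation}\label{e:M}
\Sigma(u)=A(u)A(u)',\qquad M(u)=\Sigma(u)-\int_0^1\Sigma(v)dv .
\end{equation}
A stationary subspace is a subspace of the largest possible dimension $d$ on which all the quadratic forms $M(u)$ vanish.

SSA goes back to \citet{ssa09}, and a frequency domain version was given by \citet{sp18}. \citet{kiraly} treated it as a problem about intersections of quadrics and proved identifiability for generic covariances. \citet{flumian} use eigendecompositions, assuming that stationary and nonstationary sources are uncorrelated; see \citet{saarela} for spatial data. Under that assumption, the subspace solves linear equations. \citet{spp} do not make it. They show that the largest subspace on which a single $M(u)$ vanishes has dimension $d(u)=d_0+\min(d_+,d_-)$, where $(d_+,d_-,d_0)$ is the inertia of $M(u)$. Assuming that this local dimension equals $d$, they estimate $d$ consistently. For the subspace itself, they propose an estimator and study it by simulation. We are not aware of earlier minimax bounds for the subspace in this model.

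Two known facts about polynomial equations frame the question. The familiar chain of squarings $x_{j+1}=x_j^2$ (e.g.\ \citealp[Example 1]{kollar}) leads to a rate as slow as $T^{-2^{-p}}$. The inequality of \citet{gwoz} guarantees only a rate $T^{-2^{-O(p^2)}}$, since a subspace can have of the order of $p^2$ coordinates. These coordinates cannot be constrained one at a time, because each quadratic form imposes a whole matrix equation on them. It is therefore not clear which of the two orders is correct, or whether the assumption $d(u)=d$ changes the answer.

Our results concern models with a unique stationary subspace, with $p$ fixed and $T\to\infty$. First, the local minimax rate at every such model is $T^{-1/(2\kappa)}$, for a {\L}ojasiewicz exponent $\kappa$. This is the routine part. Second, if $d(u)=d$ and $d_+=d_-$ at one time $u$, then
\[
\kappa\le d_++d_-,
\]
and this linear order is attained. Third, suppose that $d(u)=d$ and $d_+>d_-\ge1$, and let $r=d_+-d_-$ and $s=\min(d_-,r)$. The worst-case exponent $\kappa^*$ for this inertia satisfies
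\begin{equation}\label{e:intro}
c\,rs\,\frac{\log(2r/s)}{\log(2r)}\ \le\ \log_2\kappa^*\ \le\ 2d_+d_-,
\end{equation}
with an absolute constant $c>0$. The two sides have the same order when $d_+\ge2d_-^{1+\delta}$ for a fixed $\delta>0$, and differ by at most a logarithmic factor when $d_+\ge2d_-$. In particular, no method can guarantee a rate faster than
\[
T^{-2^{-cp^2/\log p}} .
\]
For large $p$, this holds for models that meet the assumptions of \citet{spp} on the whole time interval: $\Sigma$ is a polynomial, the inertia is constant, and $d(u)=d$ for every $u$. We do not determine the order of $\log\kappa^*$ when $r$ is positive but much smaller than $d_-$.

The closest results to the bound for $d_+=d_-$ concern the stability of Lagrangian subspaces invariant under one structured matrix \citep{ran,mehl}. Here there may be any number of noncommuting matrices, and canonical forms are not available. The lower bound uses two ideas from elsewhere. One is the triangular structure behind the degeneration of matrix multiplication to many scalar products \citep{strassen}. The other comes from the order $\exp\Theta(n^2/\log n)$ found by \citet{pierre} for rational indexes of generators of the context-free languages, which suggested moving matrix entries one digit at a time. The proofs below do not rely on either result.

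The paper is organized as follows. Section \ref{s:model} defines the exponent and relates it to the minimax rate. Section \ref{s:upper} gives the upper bounds. Section \ref{s:matrix} constructs matrix equations with a highly degenerate solution, and Section \ref{s:slow} turns them into VC models. Section \ref{s:concl} lists what remains open.

\section{Model of interest and its exponent}
\label{s:model}

A \emph{model} is a continuously differentiable, positive definite function $\Sigma$ on $[0,1]$. Symmetric matrices are identified with quadratic forms, and
\[
\cL=\mathrm{lin}\{M(u):u\in[0,1]\}.
\]
A subspace is \emph{isotropic} for $\cL$ if every form in $\cL$ vanishes on it. We call $\cL$, and the model, \emph{identified} if there is exactly one isotropic subspace $\cB_1$ of the largest dimension $d$, and $1\le d\le p-1$.

Let $|\cdot|$ be the Euclidean norm, $\|\cdot\|$ the operator norm and $P_\cB$ the orthogonal projection onto $\cB$. For $d$-dimensional subspaces, set
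\[
\rho(\cB,\widetilde\cB)=\|P_\cB-P_{\widetilde\cB}\|,\qquad
\Delta(\cB)=\max\{\|P_\cB QP_\cB\|:Q\in\cL,\ \|Q\|\le1\}.
\]
Thus, $\rho$ is the sine of the largest canonical angle. Constants $c,C>0$, and those implied by $\asymp$, may depend on the model unless they are called absolute.

If $\cL$ is identified, the function $\phi(\delta)=\min\{\Delta(\cB):\rho(\cB,\cB_1)\ge\delta\}$ on $(0,1]$ is positive, semialgebraic and at most $2\delta$. By its Puiseux expansion (e.g.\ \citealp{bcr}), $\phi(\delta)\asymp\delta^\kappa$ as $\delta\to0$, for a rational $\kappa\ge1$.

\begin{definition}
The number $\kappa$ is the \emph{exponent} of $\cL$ and of the model. Equivalently, it is the smallest number such that, for some $C$ and all $d$-dimensional $\cB$,
\begin{equation}\label{e:loj}
\rho(\cB,\cB_1)^\kappa\le C\Delta(\cB).
\end{equation}
\end{definition}

By compactness, only subspaces near $\cB_1$ matter in \eqref{e:loj}. For any complement $\cY$ of $\cB_1$, these are the graphs of small linear maps $\Gamma:\cB_1\to\cY$, and
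\begin{equation}\label{e:chart}
\rho(\cB,\cB_1)\asymp\|\Gamma\|,\qquad\Delta(\cB)\asymp\max_i|q_i(\Gamma)|.
\end{equation}
Here the $q_i$ are the polynomials $(b+\Gamma b)'Q(\tilde b+\Gamma\tilde b)$, with $b,\tilde b$ in a basis of $\cB_1$ and $Q$ in a basis of $\cL$. In particular, $\kappa$ does not depend on the linear coordinates used.

Given $d$, let $\widehat\cB$ be a measurable minimizer of $\max_{k\le T}\|P_\cB\widehat S_kP_\cB\|$ over $d$-dimensional $\cB$, where
\[
\widehat S_k=\frac1T\sum_{t=1}^kX_tX_t'-\frac k{T^2}\sum_{t=1}^TX_tX_t'.
\]
This estimator does not use $\kappa$. The next result is proved in Appendix \ref{s:app}, by a modulus of continuity argument in the manner of \citet{donoho}.

\begin{theorem}\label{t:rate}
Let $\Sigma$ be an identified model with exponent $\kappa$. Let $\mathcal M_T$ be the set of identified models $\widetilde\Sigma$ with the same $d$ and with $\sup_u\|\widetilde\Sigma(u)-\Sigma(u)\|\le T^{-1/2}$. Then, as $T\to\infty$,
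\[
\inf_{\cB_T}\ \sup_{\widetilde\Sigma\in\mathcal M_T}\EE_{\widetilde\Sigma}\,\rho\big(\cB_T,\cB_1(\widetilde\Sigma)\big)\asymp T^{-1/(2\kappa)},
\]
where the infimum is over all estimators. The estimator $\widehat\cB$ attains this rate.
\end{theorem}

It remains to find how large $\kappa$ can be. By Proposition 3.1 of \citet{spp}, the largest subspace on which a form of inertia $(d_+,d_-,d_0)$ vanishes has dimension $d_0+\min(d_+,d_-)$.

\begin{definition}
An identified model has \emph{type} $(d_+,d_-,d_0)$ if $M(u_0)$ has this inertia for some $u_0$, and $d=d_0+\min(d_+,d_-)$. The supremum of the exponents of the models of this type is denoted $\kappa^*(d_+,d_-,d_0)$.
\end{definition}

The model $I-\eta M(u)$, with small $\eta>0$, has the same space $\cL$. Hence $\kappa^*$ is symmetric in $d_+,d_-$, and we take $d_+\ge d_-$.

\section{Upper bounds in terms of inertia}
\label{s:upper}

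In this section, $\cL$ is identified and contains a matrix $J$ of inertia $(d_+,d_-,d_0)$, with $d=d_0+d_-$. The null space $\cN$ of $J$ lies in $\cB_1$, since $J$ vanishes on $\cB_1+\cN$ and on no subspace of dimension greater than $d$.

\subsection{Arbitrary inertia}

We use the following theorem of \citet{gwoz}; see also \citet[Theorem 2]{kollar}. If a real polynomial $f$ of degree at most $D$ in $n$ variables has a strict local minimum $f(0)=0$, then $f(x)\ge c|x|^{(D-1)^n+1}$ near $0$. With $f=\sum_iq_i^2$, it gives, for every identified model,
\begin{equation}\label{e:general}
\kappa\le(3^{d(p-d)}+1)/2 .
\end{equation}
The zero eigenvalues of $J$ can be removed from this bound.

\begin{proposition}\label{p:upper}
We have $\kappa\le3^{d_+d_-}+1$.
\end{proposition}

\begin{proof}
In \eqref{e:chart}, let $\cY$ be spanned by the eigenvectors of $J$ with positive eigenvalues. For $v\in\cN$, we have $(v+\Gamma v)'J(v+\Gamma v)=(\Gamma v)'J\Gamma v\ge c|\Gamma v|^2$. Hence $\|\Gamma P_\cN\|\le C\Delta^{1/2}$, and $\Gamma_1=\Gamma(I-P_\cN)$ satisfies $\sum_iq_i(\Gamma_1)^2\le C\Delta$. The maps $\Gamma_1$ form a space of dimension $d_+d_-$, on which $\sum_iq_i^2$ vanishes only at $0$. The quoted theorem gives $\|\Gamma_1\|^{3^{d_+d_-}+1}\le C\Delta$.
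\end{proof}

\subsection{Equal numbers of positive and negative eigenvalues}

Let $d_+=d_-=k$, and suppose first that $d_0=0$. Write $\langle v,w\rangle=v'Jw$, and let $\perp$ and $*$ denote orthogonal complements and adjoints for this form. The matrices $J^{-1}Q$, $Q\in\cL$, are self-adjoint and include $I$. They generate an algebra $\cA$ with $\cA^*=\cA$. A $k$-dimensional subspace $\cB$ is isotropic for $\cL$ if and only if $\cB=\cB^\perp$ and $\cA\cB\subset\cB$. The first lemma is an approximate version of this observation.

\begin{lemma}\label{l:algebra}
For all $k$-dimensional $\cB$ and $a\in\cA$, we have $\|P_\cB JaP_\cB\|\le C\|a\|\Delta(\cB)$.
\end{lemma}

\begin{proof}
Write $P=P_\cB$. For any $w$, the vector $w-J^{-1}PJw$ lies in $\cB^\perp$. Thus, for a fixed $Q\in\cL$ and a unit $v\in\cB$, we get $\dist(J^{-1}Qv,\cB^\perp)\le C\Delta$. The case $Q=J$ gives $\rho(\cB,\cB^\perp)\le C\Delta$, because the two subspaces have the same dimension. Hence $\|(I-P)aP\|\le C\Delta$ for $a=J^{-1}Q$. This bound passes to products, since
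\[
(I-P)abP=(I-P)aPbP+(I-P)a(I-P)bP,
\]
and finitely many products span $\cA$. Finally, $PJaP=PJPaP+PJ(I-P)aP$.
\end{proof}

Let $\cR$ be the Jacobson radical of $\cA$. It is a nilpotent two-sided ideal, $\cR^*=\cR$, and $\cA/\cR$ is semisimple. Uniqueness of $\cB_1$ enters through the next lemma. Its first step is the standard extension argument of Witt theory (e.g.\ \citealp{qss}).

\begin{lemma}\label{l:radical}
If $\langle v,bv\rangle=0$ for all $b\in\cR$, then $v\in\cB_1$.
\end{lemma}

\begin{proof}
Suppose first that $\langle v,av\rangle=0$ for all $a\in\cA$. Then $W=\cA v$ satisfies $W\subset W^\perp$, and both subspaces are $\cA$-invariant. So is $\cB_2=(\cB_1\cap W^\perp)+W$, and
\[
\cB_2^\perp=(\cB_1+W)\cap W^\perp=\cB_2 .
\]
Uniqueness gives $\cB_2=\cB_1$, and so $v\in\cB_1$.

Now assume only the stated hypothesis. Let $a\in\cA$ be self-adjoint with $av\in\cB_1$. As $\cA/\cR$ is a product of matrix algebras over division algebras, there is $e\in\cA$ with $a-aea\in\cR$. Hence $\langle v,av\rangle=\langle av,eav\rangle=0$, both vectors being in $\cB_1$. It follows that
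\[
av+\cB_1\longmapsto-\tfrac12\langle v,av\rangle,\qquad a=a^*\in\cA,
\]
is a well-defined linear functional on a subspace of $\RR^{2k}/\cB_1$. Since $\cB_1^\perp=\cB_1$, it is given by $\langle l,\cdot\rangle$ for some $l\in\cB_1$. Then $\langle v+l,a(v+l)\rangle=0$ for all self-adjoint $a\in\cA$, and hence for all $a\in\cA$. By the first step, $v+l\in\cB_1$.
\end{proof}

\begin{lemma}\label{l:vector}
Let $\eps(v)=\max\{|\langle v,av\rangle|:a\in\cA,\ \|a\|\le1\}$. Then $\dist(v,\cB_1)^{2k}\le C\eps(v)$ whenever $|v|\le1$.
\end{lemma}

\begin{proof}
With $\cR^0=\cA$, put
\[
U_j=(\cR^j\cB_1)^\perp=\{v:\cR^jv\subset\cB_1\}.
\]
By nilpotency, the spaces $\cR^j\cB_1$ decrease strictly until they are zero. Hence $\cB_1=U_0\subset\cdots\subset U_k=\RR^{2k}$. Moreover,
\begin{equation}\label{e:orth}
\langle U_i,\cR^nU_l\rangle=0\quad\text{if }n\ge i+l,
\end{equation}
since $\cR^iU_i$ and $\cR^{n-i}U_l$ both lie in $\cB_1$.

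Write $v=v_0+\cdots+v_k$, where $v_0\in U_0$ and $v_j$ is in the Euclidean orthogonal complement $E_j$ of $U_{j-1}$ in $U_j$. Let $\theta=\max_{j\ge1}|v_j|^{1/j}\le1$, so that $\dist(v,\cB_1)\le k\theta$. If the lemma fails, there is a sequence of vectors with $\theta>0$ and $\eps(v)/\theta^{2k}\to0$. Along a subsequence, $\theta^{-i}v_i\to w_i$ for every $i$, and $w_j\ne0$ for some $j\ge1$. Take the largest such $j$. For $e\in\cR^{2j-1}$, the relation \eqref{e:orth} gives
\[
\theta^{-2j}\langle v,ev\rangle=\sum_{i+l\ge2j}\theta^{i+l-2j}\langle\theta^{-i}v_i,\,e\,\theta^{-l}v_l\rangle .
\]
The left side tends to $0$. So does every term on the right with $(i,l)\ne(j,j)$, because one of its indices exceeds $j$. Thus, $\langle w_j,ew_j\rangle=0$. Take $e=a^*ba$ with $a\in\cR^{j-1}$ and $b\in\cR$. Lemma \ref{l:radical} yields $aw_j\in\cB_1$ for all $a\in\cR^{j-1}$. Hence $w_j\in U_{j-1}\cap E_j=\{0\}$, a contradiction.
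\end{proof}

We now allow any $d_0$ and obtain the main result of this section.

\begin{theorem}\label{t:balanced}
Every identified model of type $(k,k,d_0)$ has exponent $\kappa\le2k$.
\end{theorem}

\begin{proof}
We prove the bound for all pairs $(\cL,J)$ as above, by induction on $p$. If $d_0=0$, apply Lemmas \ref{l:algebra} and \ref{l:vector} to the unit vectors of $\cB$. If $d_0>0$, let
\[
V=\{v:v'Qz=0\text{ for all }Q\in\cL,\ z\in\cN\}\supset\cB_1 .
\]
Use \eqref{e:chart} with $\cY$ the Euclidean orthogonal complement of $\cB_1$. For unit vectors $b\in\cB_1$ and $z\in\cN$, we have $|(b+\Gamma b)'J\Gamma z|\le C\Delta$. Because $d_+=d_-$, every vector that is $J$-orthogonal to $\cB_1$ lies in $\cB_1$, so that $\max_b|b'J\Gamma z|\ge c|\Gamma z|$. For small $\Gamma$, these two bounds give $|\Gamma z|\le C\Delta$. It follows that $|(\Gamma b)'Qz|\le C\|Q\|\Delta$ for $Q\in\cL$, that is, $\dist(\Gamma b,V)\le C\Delta$. Therefore,
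\[
\Gamma_1=P_V\Gamma(I-P_\cN)\quad\text{satisfies}\quad\|\Gamma-\Gamma_1\|\le C\Delta,\quad\max_i|q_i(\Gamma_1)|\le C\Delta,
\]
and the graph of $\Gamma_1$ lies between $\cN$ and $V$. If $V=\cB_1$, then $\Gamma_1=0$ and we are done.

Otherwise, the forms in $\cL$ descend to $V/\cN$, where $\cB_1/\cN$ is the unique largest isotropic subspace and has dimension $k$. Let $e<k$ be the codimension of $V$. In $\RR^p/\cN$, the $J$-orthogonal complement of $V/\cN$ has dimension $e$ and lies in $\cB_1/\cN$. Hence $J$ has inertia $(k-e,k-e,e)$ on $V/\cN$. The induction hypothesis gives $\|\Gamma_1\|^{2k}\le C\Delta$.
\end{proof}

\section{Matrix equations with a highly degenerate solution}
\label{s:matrix}

Here we fit a chain of nearly $mn^2$ scalar squarings into $O(m)$ unknown $n\times n$ matrices. Only the following equations are permitted, since these are the ones that Section \ref{s:slow} expresses through quadratic forms.

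\begin{definition}
A \emph{matrix system} of size $n$ in the unknowns $Z_1,\ldots,Z_\mu\in\RR^{n\times n}$ is a finite list of equations, each of the form
\begin{equation}\label{e:system}
\sum_{a,b=0}^\mu Z_aC_{ab}Z_b=0\qquad\text{or}\qquad Z_b=Z_a',
\end{equation}
where $Z_0=I$, the $C_{ab}$ are constant matrices and $C_{00}=0$. It has \emph{order at least} $\omega$ if zero is its only real solution and, along some curve with $\max_{a\ge1}\|Z_a(\eps)\|\asymp\eps$, all the equations hold up to $O(\eps^\omega)$ as $\eps\downarrow0$.
\end{definition}

\subsection{Moving matrix entries}

Fix $m\ge2$ and $n$. Rectangular unknowns with at most $n$ rows and columns will be used as well. They are filled out with zeros, which equations $CZ=0$ and $ZC=0$ enforce. Rows and columns are numbered from $0$. A \emph{stack} is an $m$-tuple of such matrices of a common shape.

An operation on stacks is \emph{cheap} if it can be carried out by adjoining $O(m)$ unknowns, among them the result, together with equations \eqref{e:system}. For every value of the arguments, the equations must determine the new unknowns uniquely, as polynomials in the arguments without constant terms. The constant in $O(m)$ is absolute. The operations whose $a$th outputs are
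\[
Z_a+W_a,\qquad Z_aW_a,\qquad Z_a',\qquad Z_aC_a,\qquad\textstyle\sum_bC_{ab}Z_b
\]
are cheap. So is a composition of a bounded number of cheap operations.

\begin{lemma}\label{l:rows}
Let $f$ map the row indices to $\{0,\ldots,m-1\}$, and let $C_0,\ldots,C_{m-1}$ be constant square matrices. Multiplying row $i$ of each matrix of a stack on the right by $C_{f(i)}$, for all $i$, is cheap.
\end{lemma}

\begin{proof}
Let the matrices have $h$ rows. Sort all $mh$ rows by the value of $f$ into new matrices with $h$ rows each, filling unused rows with zeros. This takes $\sum_j\lceil m|f^{-1}(j)|/h\rceil\le2m$ matrices, each of the form $\sum_bC_{ab}Z_b$. Multiply each on the right by its own $C_j$, and return the rows to their places by left multiplications.
\end{proof}

For an integer $g$, let $R_g$ be the $g\times g$ matrix with ones just below the diagonal and zeros elsewhere. Let $E_g$ have a single nonzero entry, equal to $1$, in its top right corner.

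\begin{lemma}\label{l:shear}
Let $h=h_0m^L$ with $1\le h_0\le m$ and $L\ge0$. Put $\nu=2h+1$ and $g=\lceil\sqrt{L+1}\,\rceil$, and suppose that $g\nu\le n$. On stacks of $h\times\nu$ matrices, let $\cS$ move the entry in position $(i,j)$ to $(i,j+i\bmod\nu)$. Then $\cS$ and $\cS^{-1}$ are cheap.
\end{lemma}

\begin{proof}
Column indices are taken modulo $\nu$. Write $i=i_0m^L+i_1$ with $0\le i_1<m^L$. Since $i_0<m$, the move $(i,j)\mapsto(i,j+i_0m^L)$ is cheap by Lemma \ref{l:rows}. It remains to add $i_1$, and we may assume $L\ge1$. Then $m$ is invertible modulo $\nu$.

Write $i_1$ with $L$ digits in base $m$. Let $f(i)$ be its leading digit, and let $\pi(i)$ be obtained by moving that digit to the last place, with $i_0$ unchanged. Let $\Phi$ be the move
\[
(i,j)\longmapsto(\pi(i),\,mj+f(i)).
\]
By Horner's rule, $\Phi^L$ moves $(i,j)$ to $(i,m^Lj+i_1)$. The column permutation $j\mapsto m^{-L}j$ is cheap, so it suffices to show that $\Phi^L$ is cheap.

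Applying $\Phi$ repeatedly would take of the order of $Lm$ unknowns. Instead, we keep all the iterates in one stack $W$, each of whose matrices is a $g\times g$ array of $h\times\nu$ blocks. Number the blocks row by row, from $0$. Applying $\Phi$ to all blocks at once is cheap, since it is one use of Lemma \ref{l:rows} followed by a permutation of rows. Call this operation $\widetilde\Phi$. The cheap operation
\[
\mathcal T(W)_a=W_a(R_g'\otimes I_\nu)+(R_g\otimes I_h)W_a(E_g'\otimes I_\nu)
\]
moves each block one place forward, discards the last block and leaves block $0$ empty. Let $\iota(Z)$ place $Z$ in block $0$, with zeros elsewhere, and impose
\[
W=\iota(Z)+\mathcal T(\widetilde\Phi(W)).
\]
This equation has exactly one solution, whose block $l$ is $\Phi^l(Z)$. Since $g^2>L$, block $L$ exists, and extracting it is cheap. Hence $\cS$ is cheap. Its inverse is obtained by applying $j\mapsto-j$ before and after it.
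\end{proof}

\subsection{A long chain of squarings}

Entrywise squaring is not among the operations above. A matrix product can take its place, provided that each unwanted term contains a later variable of the chain.

\begin{proposition}\label{p:system}
There is an absolute constant $C_0\ge1$ with the following property. For all $m\ge2$ and $n\ge6$, some matrix system of size $n$ with at most $C_0m$ unknowns has order at least $2^N$, where
\[
N\ge\frac{mn^2\log m}{576\log(mn)} .
\]
\end{proposition}

\begin{proof}
Let $L_0=\lfloor\log_mn\rfloor$, $g_0=\lceil\sqrt{L_0+1}\,\rceil$ and $H=\lfloor n/(3g_0)\rfloor$. Since $n\ge6$, we have $H\ge1$. Put $L=\lfloor\log_mH\rfloor$ and $h=\lfloor H/m^L\rfloor m^L$. Then Lemma \ref{l:shear} applies, and $h\ge H/2\ge n/(12g_0)$. As $g_0^2\le4\log(mn)/\log m$, the number $N=mh^2$ satisfies the stated bound.

Let $Z$ be a stack of $h\times h$ matrices. Let $W_a$ be $Z_a'$, extended by zero columns to size $h\times\nu$. Apply $\cS^{-1}$ to the stack of products $Z_a\,\cS(W)_a$, and keep the first $h$ columns. This is a cheap operation $\Psi$, with entries
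\begin{equation}\label{e:Psi}
\Psi(Z)_a[i,j]=\sum_{l:\ 0\le l<h,\ 0\le i+j-l<h}Z_a[i,l]\,Z_a[i+j-l,l].
\end{equation}
Reduction modulo $\nu$ creates no further terms, because $-h<i+j-l<2h$.

List the entries $Z_a[i,j]$ as $z_1,\ldots,z_N$, in the lexicographic order of $(a,i,j)$. In \eqref{e:Psi}, the term $l=j$ is $Z_a[i,j]^2$. If $l>j$, the first factor comes after $Z_a[i,j]$ in the list. If $l<j$, the second factor does. Now impose
\[
Z_aR_h+R_h'Z_aE_h+E_h'Z_{a+1}E_h=\Psi(Z)_a,\qquad a=1,\ldots,m,
\]
with the third term omitted for $a=m$. The left side is cheap, and it replaces each entry by the next one in the list. We have used $O(m)$ unknowns. After the auxiliary ones are eliminated, the system reads
\begin{equation}\label{e:chain}
z_{\tau+1}=z_\tau^2+G_\tau(z),\qquad\tau=1,\ldots,N,\qquad z_{N+1}=0.
\end{equation}
Here $G_\tau$ is a sum of at most $h$ products of two variables, and each product has a factor $z_\sigma$ with $\tau<\sigma\le N$. In particular, $G_N=0$. Backward induction on $\tau$ shows that zero is the only solution.

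By the implicit function theorem, the first $N-1$ equations in \eqref{e:chain} have a solution curve with $z_1=\eps$ and $|z|=O(\eps)$. On this curve, $\zeta_\tau=\max_{\sigma\ge\tau}|z_\sigma|$ satisfies
\[
\zeta_{\tau+1}\le\zeta_\tau^2+h\zeta_1\zeta_{\tau+1},\qquad\tau<N.
\]
For small $\eps$, this gives $\zeta_{\tau+1}\le2\zeta_\tau^2$. The last equation therefore fails by $z_N^2=O(\eps^{2^N})$. The auxiliary unknowns are chosen to satisfy their equations exactly, and are then $O(\eps)$.
\end{proof}

\section{Models with slow rates}
\label{s:slow}

We first convert a matrix system into a space of quadratic forms. We then adjust the inertia and construct the covariance function.

\subsection{From matrix equations to quadratic forms}

Two requirements shape the construction. No other isotropic subspace of the same dimension may appear, even far from $\cB_1$. Also, $M(u)$ must be able to keep one inertia while averaging to zero.

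\begin{proposition}\label{p:encode}
Let a matrix system of size $n$ with $\mu$ unknowns have order at least $\omega$. Then there is an identified space $\cL$ of forms in $4n(3\mu+1)$ variables, with $d=4n$ and $\kappa\ge\omega$. Moreover, $\cL$ has a connected open subset $\Omega$, consisting of forms of inertia $(12\mu n,4n,0)$, such that $0\in\conv\Omega$.
\end{proposition}

\begin{proof}
The variables are $x=(x_1,\ldots,x_4)\in(\RR^n)^4$ and the $3\mu$ vectors $y_a^+,y_a^-,y_a^0\in\RR^{4n}$, $a=1,\ldots,\mu$. Let $Kx=(-x_3,-x_4,x_1,x_2)$, so that $K$ is orthogonal and skew-symmetric. Define $\RR^n$-valued linear functions $\xi_{ai}$ by $\xi_{0i}=x_i$ and
\[
\tfrac12K'(y_a^+-y_a^-)=(\xi_{a2},-\xi_{a1},-\xi_{a4},\xi_{a3}),\qquad a\ge1 .
\]
Let $\cL$ be spanned by the following forms:
\begin{itemize}
\item[(F1)] $F_y=|y|^2-|x|^2$ and $G_y=2x'y$, for each of the $3\mu$ vectors $y$;
\item[(F2)] $|y_a^+-Kx|^2+|y_a^0-Kx|^2-|y_a^+-y_a^-|^2$, for each $a$;
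\item[(F3)] $x_i'\xi_{aj}-\xi_{ai}'x_j$, for each $a$, $i\in\{1,3\}$ and $j\in\{2,4\}$;
\item[(F4)] $\sum_{a,b}\xi_{a1}'C_{ab}\xi_{b2}$ or $\xi_{b1}'x_3-x_1'\xi_{a3}$, for each equation of the first or second kind in \eqref{e:system}, respectively.
\end{itemize}
They all vanish on the $4n$-dimensional subspace $\cB_1$ where every $y$ equals $Kx$.

\emph{Uniqueness.} By (F1), the projection of an isotropic subspace to $x$ is injective. Hence $d=4n$, and on an isotropic subspace of this dimension all variables are linear functions of $x$. Fix $a$ and write $\xi_{ai}=\sum_lH_{il}x_l$. The form (F3) for $(i,j)$ forces $H_{jj}=H_{ii}'$, and $H_{il}=H_{jl}=0$ for $l\notin\{i,j\}$. Using all four pairs, we find a matrix $Z_a$ with
\begin{equation}\label{e:xi}
\xi_{ai}=Z_a'x_i\quad(i=1,3),\qquad\xi_{aj}=Z_ax_j\quad(j=2,4).
\end{equation}
The forms (F4) become $x_1'(\sum Z_aC_{ab}Z_b)x_2$ and $x_1'(Z_b-Z_a')x_3$. Thus, the $Z_a$ solve the system, and so they vanish. Then $y_a^+=y_a^-$, and (F2) gives $y_a^+=y_a^0=Kx$. The subspace is $\cB_1$.

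\emph{The exponent.} Let $Z_a=Z_a(\eps)$ be the approximate solution, and define
\[
D_ax=(Z_ax_2,\,-Z_a'x_1,\,-Z_ax_4,\,Z_a'x_3).
\]
The matrix $D_a$ is skew-symmetric and anticommutes with $K$. Both properties are preserved by odd real power series. If $\Theta$ has them, then $Ke^\Theta$ is orthogonal and skew-symmetric. Let $\Theta_a=\arsinh D_a$, and let
\[
\psi(z)=2\arsinh\Big(\sinh(z/2)\sqrt{4\cosh^2(z/2)-1}\Big).
\]
The function $\psi$ is odd and analytic near $0$, and
\begin{equation}\label{e:sinh}
\sinh^2(z/2)+\sinh^2(\psi(z)/2)=\sinh^2z .
\end{equation}
Consider the subspace $\cB_\eps$ given by $y_a^\pm=Ke^{\pm\Theta_a}x$ and $y_a^0=Ke^{\psi(\Theta_a)}x$. The forms (F1) vanish on it. So do the forms (F2), by \eqref{e:sinh} and the identity $|(e^\Theta-I)x|^2=-4x'\sinh^2(\Theta/2)x$ for skew-symmetric $\Theta$. Since $\frac12K'(y_a^+-y_a^-)=D_ax$, the relations \eqref{e:xi} hold. Hence the forms (F3) vanish, and the forms (F4) are $O(\eps^\omega)$ on unit vectors. As $\rho(\cB_\eps,\cB_1)\asymp\eps$, we get $\kappa\ge\omega$.

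\emph{The inertia.} Put $q=3\mu$ and $J=\sum_yF_y$. The form $J$ has inertia $(12\mu n,4n,0)$. Let $\Omega$ be its connected component in the set of nonsingular forms of $\cL$. It contains $J+\lambda F_y$ for $\lambda\ge0$. The form
\[
J+2q(F_y\cos\varphi+G_y\sin\varphi)
\]
is the identity on the variables other than $x,y$. On $(x,y)$, it is the Kronecker product of $I_{4n}$ with a $2\times2$ matrix of determinant
\[
-q-2q(q+1)\cos\varphi-4q^2<0 .
\]
It therefore stays in $\Omega$ for all $\varphi$. In particular, $J-2qF_y\in\Omega$. The average of these forms over $y$ is $-J$, and so $0\in\conv\Omega$.
\end{proof}

\subsection{Prescribing the inertia}

Let $\cL$ be an identified space of forms in $v$, and let $\alpha\ge\beta\ge0$ and $d_0\ge0$. Add variables $w\in\RR^\alpha$, $z\in\RR^\beta$ and $z_0\in\RR^{d_0}$. Let $\cL^+$ consist of all forms
\begin{equation}\label{e:pad}
v'Qv+2w'Hv+w'Gw+2w'Fz,
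\end{equation}
where $Q\in\cL$, $G$ is symmetric, and $H,F$ are arbitrary.

\begin{lemma}\label{l:pad}
(i) The space $\cL^+$ is identified, its stationary dimension is $d+\beta+d_0$, and its exponent is at least that of $\cL$.

(ii) If $Q$ has inertia $(e_+,e_-,0)$, $F$ has rank $\beta$ and $G-HQ^{-1}H'$ is positive definite, then \eqref{e:pad} has inertia $(e_++\alpha,e_-+\beta,d_0)$.

(iii) Let $\cL,\Omega$ be as in Proposition \ref{p:encode}, and let $\alpha>\beta$. The forms in (ii) with $Q\in\Omega$ make up a connected open set $\Omega^+\subset\cL^+$, and $0\in\conv\Omega^+$.
\end{lemma}

\begin{proof}
On an isotropic subspace of $\cL^+$ we have $w=0$, and its projection to $v$ is isotropic for $\cL$. The unique largest one is thus $\cB_1\times\{0\}\times\RR^{\beta+d_0}$. Replacing $\cB_1$ by nearby subspaces proves the claim about the exponent. Part (ii) follows by completing the square in $v$ and then in $w$.

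In (iii), $\Omega^+$ is connected because the $\alpha\times\beta$ matrices of rank $\beta$ form a connected set. Fix $Q\in\Omega$, such a matrix $F$, and a vector $v_0$ with $v_0'Q^{-1}v_0<0$. Let $e_1,\ldots,e_\alpha$ be the standard basis of $\RR^\alpha$. For large $\lambda$, the set $\Omega^+$ contains the forms with coefficients
\[
(Q,\ \pm\lambda e_iv_0',\ I-\alpha e_ie_i',\ \pm F).
\]
Their average over $i$ and the signs is $(Q,0,0,0)$. Now use $0\in\conv\Omega$.
\end{proof}

The next lemma is a simple case of the loop construction used in convex integration \citep{gromov}.

\begin{lemma}\label{l:loop}
Let $\Omega$ be a connected open subset of a space of forms $\cL$, with $0\in\conv\Omega$. There is a polynomial $M:[0,1]\to\Omega$ whose values span $\cL$ and whose integral is zero.
\end{lemma}

\begin{proof}
Write $0=\sum_i\lambda_iQ_i$ as a convex combination of points of $\Omega$. Take a continuous path in $\Omega$ through all the $Q_i$ and through a basis of $\cL$. Without changing its compact image, reparametrize it to rest at $Q_i$ for time $(1-\eta)\lambda_i$. Its integral is then $O(\eta)$. Approximate it uniformly within $\eta$ by an $\cL$-valued polynomial, and subtract the integral of that polynomial. For small $\eta$, the result stays in $\Omega$ and its values still span $\cL$.
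\end{proof}

For the two elementary examples below, a simpler covariance function is enough. Let $J\in\cL$ have a null space shared by all of $\cL$, let $Q_1,Q_2,\ldots$ be a basis of $\cL$, and set
\begin{equation}\label{e:sin}
\Sigma(u)=I+\eta\sin(2\pi u)\Big(J+\eta\sum_j\cos(2\pi ju)Q_j\Big).
\end{equation}
For small $\eta>0$, this is a model with space $\cL$. The matrix $M(u)$ has the inertia of $J$ on $(0,1/2)$ and that of $-J$ on $(1/2,1)$, as in Example 3.1 of \citet{spp}.

\begin{example}\label{ex:balanced}
This example is the classical sensitivity of spectral factorization. Regard the complex polynomials $f(z)=\sum_{i<2\ell}f_iz^i$ as a real space of dimension $4\ell$. Let $\cL$ be spanned by
\[
q_j(f)=\sum_{i+l=j}f_i\bar f_l,\qquad0\le j<2\ell .
\]
Considering the lowest nonzero coefficient shows that the common zeros of these forms are the multiples of $z^\ell$. Thus, $\cL$ is identified with $d=2\ell$. The form $q_{2\ell-1}$ has inertia $(2\ell,2\ell,0)$.

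Let $g_\eps$ be the monic polynomial whose roots are the $\ell$ roots of $z^{2\ell}+\eps^{2\ell}$ in the upper half-plane. For real $z$, we have $|g_\eps f|^2=(z^{2\ell}+\eps^{2\ell})|f|^2$. Hence $\cB_\eps=\{g_\eps f:\deg f<\ell\}$ satisfies $\Delta(\cB_\eps)=O(\eps^{2\ell})$. The coefficient of $z^{\ell-1}$ in $g_\eps$ is a nonzero multiple of $\eps$, so $\rho(\cB_\eps,\cB_1)\ge c\eps$ and $\kappa\ge2\ell$. By Lemma \ref{l:pad} with $\alpha=\beta$ and by \eqref{e:sin}, $\kappa^*(k,k,d_0)\ge2\lfloor k/2\rfloor$ for $k\ge2$.
\end{example}

\begin{example}\label{ex:chain}
Let $r\ge1$. In the variables $x_0,\ldots,x_{r+1}$, take the usual chain of forms $x_j^2-x_0x_{j+1}$, $1\le j\le r$, together with $x_{r+1}^2$. Their common zeros form the $x_0$-axis, and their sum has inertia $(r+1,1,0)$. The vectors $(1,\eps,\eps^2,\eps^4,\ldots,\eps^{2^r})$ show that $\kappa\ge2^{r+1}$. As in Example \ref{ex:balanced}, we get $\kappa^*(d_-+r,d_-,d_0)\ge2^{r+1}$ for all $d_-\ge1$.
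\end{example}

\subsection{Worst-case exponents}

The preceding results combine into the main theorem of this work.

\begin{theorem}\label{t:main}
There are absolute constants $c,s_0>0$ such that the following hold for every $d_0\ge0$.

(i) For $k\ge2$, we have $2\lfloor k/2\rfloor\le\kappa^*(k,k,d_0)\le2k$.

(ii) Let $d_+>d_-\ge1$, $r=d_+-d_-$ and $s=\min(d_-,r)$. Then
\[
c\,rs\,\frac{\log(2r/s)}{\log(2r)}\ \le\ \log_2\kappa^*(d_+,d_-,d_0)\ \le\ 2d_+d_- .
\]

(iii) If $s\ge s_0$, the lower bound in (ii) holds for the exponent of an identified model with polynomial $\Sigma$ such that, for every $u\in[0,1]$, $M(u)$ has inertia $(d_+,d_-,d_0)$ and $d(u)=d$.
\end{theorem}

\begin{proof}
Part (i) is Theorem \ref{t:balanced} together with Example \ref{ex:balanced}. The upper bound in (ii) follows from Proposition \ref{p:upper}. Take $s_0=144C_0$. If $s<s_0$, the lower bound follows from Example \ref{ex:chain}, provided that $c\le1/s_0$.

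Let $s\ge s_0$, and put
\[
n=\Big\lfloor\frac s{24C_0}\Big\rfloor\ge6,\qquad m=\Big\lfloor\frac r{12C_0n}\Big\rfloor\ge\Big\lfloor\frac{2r}s\Big\rfloor\ge2 .
\]
Then $n\ge s/(48C_0)$, $r/(24C_0)\le mn\le r$ and $m\ge(2r/s)^{1/2}$. Proposition \ref{p:system} gives a system with $\mu\le C_0m$ unknowns and order at least $2^N$, where $N\ge c\,rs\log(2r/s)/\log(2r)$. Apply Proposition \ref{p:encode} to it, and then Lemma \ref{l:pad} with
\[
\alpha=d_+-12\mu n,\qquad\beta=d_--4n .
\]
Since $12\mu n\le r$, we have $\alpha\ge d_->\beta\ge0$. The space $\cL^+$ is identified, with $d=d_-+d_0$ and $\kappa\ge2^N$. All forms in $\Omega^+$ have inertia $(d_+,d_-,d_0)$. Let $M$ be given by Lemma \ref{l:loop} for $\Omega^+$, and take $\Sigma=I+\eta M$ with small $\eta>0$.
\end{proof}

\begin{corollary}\label{c:main}
There is an absolute constant $c>0$ such that the following hold.

(i) If $d_-\ge1$, $0<\delta\le1$ and $d_+\ge2d_-^{1+\delta}$, then
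\[
c\,\delta\,d_+d_-\le\log_2\kappa^*(d_+,d_-,d_0)\le2d_+d_- .
\]

(ii) For $p\ge3$, the supremum of $\kappa$ over all identified $p$-variate models lies between $2^{cp^2/\log p}$ and $2^{p^2/2}$. For large $p$, the lower bound holds for a model as in Theorem \ref{t:main}, (iii), with $d_0=0$.
\end{corollary}

\begin{proof}
In (i), we have $r\ge d_+/2$ and $s=d_-\le r^{1/(1+\delta)}$, so the ratio of logarithms is at least $\delta/2$. In (ii), take $d_-=\lfloor p/3\rfloor$ and $d_+=p-d_-$ for the lower bound, and use \eqref{e:general} for the upper bound.
\end{proof}

\begin{remark}
In the models of Theorem \ref{t:main}, (iii), the nonzero eigenvalues of $M(u)$ are bounded away from zero, and the inertia at any one time gives the correct dimension. The slow rate is thus not caused by uncertainty about $d$. Nor does it come from alternatives that violate $d(u)=d$; see Remark \ref{r:alt}.
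\end{remark}

\section{Concluding remarks}
\label{s:concl}

We have quantified how far the theory of \citet{spp} can be extended from the dimension of a stationary subspace to the subspace itself. Suppose that the subspace is unique and that local and global dimensions agree. If $d_+=d_-$, the rate $T^{-1/(2p)}$ is always attainable. Without this condition, the guaranteed power of $1/T$ falls to $2^{-p^{2-o(1)}}$. These are worst-case, asymptotic statements, and we make no claim that $\widehat\cB$ can be computed efficiently.

Three gaps remain. When $d_+/d_-$ is a constant greater than one, our bounds on $\log\kappa^*$ differ by a logarithmic factor, which is the space taken by the intermediate blocks in Lemma \ref{l:shear}. When $d_+-d_-$ is positive but bounded, we do not know whether $\kappa^*$ grows polynomially in $p$. Finally, the bounds for $d_+=d_-$ differ by a factor of about two.

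\appendix
\section{Proof of Theorem \ref{t:rate}}
\label{s:app}

Throughout, $M$, $\cL$, $\Delta$ and $\cB_1$ refer to the fixed model $\Sigma$.

\emph{Upper bound.} Let $S(v)=\int_0^vM(u)du$. These matrices span $\cL$, so that $\Delta(\cB)\asymp\sup_v\|P_\cB S(v)P_\cB\|$. Put
\[
e_T=\sup_{v\in[0,1]}\|\widehat S_{\lfloor vT\rfloor}-S(v)\| .
\]
Uniformly over $v$ and $\widetilde\Sigma\in\mathcal M_T$, the mean of $\widehat S_{\lfloor vT\rfloor}$ is $S(v)+O(T^{-1/2})$. Doob's $L^2$ inequality, applied to each entry of the centered partial sums, then gives $\EE_{\widetilde\Sigma}e_T\le CT^{-1/2}$.

The criterion that $\widehat\cB$ minimizes is at most $e_T$ at $\cB_1$. Hence $\Delta(\widehat\cB)\le Ce_T$. Also, $\Delta(\cB_1(\widetilde\Sigma))\le CT^{-1/2}$ by the definition of $\mathcal M_T$. By \eqref{e:loj}, the triangle inequality and Jensen's inequality,
\[
\EE_{\widetilde\Sigma}\,\rho(\widehat\cB,\cB_1(\widetilde\Sigma))\le C(\EE_{\widetilde\Sigma}e_T)^{1/\kappa}+CT^{-1/(2\kappa)}\le C'T^{-1/(2\kappa)} .
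\]

\emph{Lower bound.} For small $\eps>0$, the relation $\phi(\delta)\asymp\delta^\kappa$ provides a $d$-dimensional $\cB$ with $\Delta(\cB)\le\eps$ and $\rho(\cB,\cB_1)\ge c\eps^{1/\kappa}$. Fix a polynomial $\chi$ with $\int_0^1\chi=0$ that is not a linear combination of the entries of $M$. With $P=P_\cB$, set
\begin{equation}\label{e:alt}
\widetilde\Sigma(u)=\Sigma(u)-PM(u)P+\eps\chi(u)(I-P).
\end{equation}
Then $\sup_u\|\widetilde\Sigma(u)-\Sigma(u)\|\le C\eps$, and the centered version of $\widetilde\Sigma$ is $\widetilde M=M-PMP+\eps\chi(I-P)$. The forms $\widetilde M(u)$ vanish on $\cB$. Conversely, if $v'\widetilde M(u)v=0$ for all $u$, the choice of $\chi$ forces $v'(I-P)v=0$, that is, $v\in\cB$. So $\widetilde\Sigma$ is an identified model with stationary subspace $\cB$.

Take $\eps=c_1T^{-1/2}$ with small $c_1$. Then $\widetilde\Sigma\in\mathcal M_T$. The Kullback--Leibler divergence between the two Gaussian laws of $(X_1,\ldots,X_T)$ is at most $CT\eps^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Integrating the triangle inequality against the minimum of the two densities gives, for any estimator $\cB_T$,
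\[
\EE_\Sigma\,\rho(\cB_T,\cB_1)+\EE_{\widetilde\Sigma}\,\rho(\cB_T,\cB)\ge\tfrac12\rho(\cB,\cB_1)\ge cT^{-1/(2\kappa)} .
\]
This completes the proof. \qed

\begin{remark}\label{r:alt}
If $\Sigma$ is a polynomial, so is \eqref{e:alt}. If $d(u)=d$ on $[0,1]$ for $\Sigma$, the same holds for \eqref{e:alt} when $\eps$ is small. Indeed, $d(u)=p-\max(d_+(u),d_-(u))$ remains at most $d$ under a small uniform perturbation, and it is at least $d$ because $\widetilde M(u)$ vanishes on $\cB$. If $M(u)$ is also nonsingular on $[0,1]$, the inertia is unchanged. The lower bound therefore persists when $\mathcal M_T$ is restricted to models that share these properties of $\Sigma$.
\end{remark}

\end{document}
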